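\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[square,comma,numbers]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=red]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\f}{\bm{f}}
\newcommand{\p}{\bm{p}}
\newcommand{\q}{\bm{q}}
\newcommand{\rr}{\bm{r}}
\newcommand{\ttau}{\bm{\tau}}
\newcommand{\zero}{\bm{0}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\PP}{\mathcal{P}}

\title{A Rescaling Proof of the Optimal\\ Congestion Pricing and Revenue Refunding Theorem}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Road tolls can make traffic efficient, but their burden falls unevenly on rich and poor users. Jalota et al.\ showed that group-specific refunds remove this conflict in non-atomic congestion games with fixed demands: among the \emph{congestion pricing and revenue refunding} (CPRR) schemes that leave no user worse off, one scheme minimizes both total system cost and wealth inequality, for any inequality measure satisfying their three axioms. We give a simpler, self-contained proof. An efficient flow maximizes total income, so under efficient tolls each group can be paid the share it would receive under any competing scheme, out of a total that is at least as large. This one rescaling replaces the two lemmas and the income transfer property behind the original proof, and scale independence is the only axiom it uses. We also prove that the minimum of inequality is attained, a step left implicit in the original. The proof covers every measure satisfying the original axioms and every scale-independent lower semicontinuous measure, including the Gini coefficient.
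\end{abstract}

\section{Introduction}

Charging drivers for the delay they cause is a remedy for congestion that goes back to Pigou~\cite{pigou}. A standing objection is that the same toll weighs more heavily on a poor user than on a rich one, an effect made precise by Gemici et al.~\cite{gemici}. Returning the revenue to users is a natural response, and it raises the question of whether a planner who controls both tolls and refunds must still trade efficiency against equity.

Jalota, Solovey, Gopalakrishnan, Zoepf, Balakrishnan and Pavone~\cite{jalota} answered this question for non-atomic congestion games with finitely many known user groups, fixed demands, and group-specific refunds of either sign. They call a congestion pricing and revenue refunding (CPRR) scheme \emph{user-favorable} if nobody fares worse under it than without tolls. Their main theorem gives a user-favorable scheme that is best, among all such schemes, in both total system cost and wealth inequality. Inequality is evaluated by any measure that is scale independent, is never lowered by a regressive tax, and is never raised by a progressive tax.

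\paragraph{Contributions.}
We work in the same model and make two contributions.

\begin{enumerate}
\item \emph{We prove the theorem by rescaling incomes.} The original proof passes from a given scheme to a more efficient one by adding the same amount to every income. This changes the level of inequality, and further results are needed to control the change. We multiply every income by the same factor, so inequality does not change at all. Apart from the choice of a minimizer, the only other ingredients are two classical facts, each proved below in a few lines.

\item \emph{We show that the least inequality is attained.} The proof in~\cite{jalota} selects refunds that minimize inequality, although the measure is not assumed to be continuous. We justify this step both under the original axioms and for scale-independent lower semicontinuous measures. The second case is needed for the Gini coefficient, which does not satisfy the progressive tax axiom in the form stated in~\cite{jalota}.
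\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:related} credits earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:opt} contains the theorem and its entire proof. Section~\ref{sec:discussion} examines the assumptions on the inequality measure, and Section~\ref{sec:conclusion} concludes. The appendix proves two side remarks on which the theorem does not depend.

\section{Related Work}\label{sec:related}

For users with different values-of-time, Yang and Huang~\cite{yang} showed that anonymous edge tolls support a flow of minimum total system cost. Lemma~\ref{lem:tolls} below is their result. Guo and Yang~\cite{guo} showed that group-specific refunds can benefit every user exactly when the tolls reduce the total system cost. Lemma~\ref{lem:income} expresses, in terms of incomes, the accounting behind their result, which is also used in~\cite{jalota}. The model of incomes before and after travel comes from Gemici et al.~\cite{gemici}.

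The theorem itself is due to Jalota et al.~\cite[Theorem 1]{jalota}, and theirs is the only earlier proof we know. It first derives a cost identity from the optimality conditions of a convex program for the equilibrium. It then describes each user-favorable scheme by transfers relative to the untolled outcome (their Lemma 2), and deduces from the tax axioms that an equal payment to everyone cannot increase inequality. These facts show that the achievable inequality is monotone in the system cost (their Lemma 3). The optimal tolls are quoted from~\cite{yang}.

The idea of separating efficiency from distribution through compensating transfers is old in welfare economics; see Kaldor~\cite{kaldor} and, for corrective taxes, the distribution-neutral reforms of Kaplow~\cite{kaplow}. Rescaling two income distributions to a common mean is also standard, and both~\cite{gemici} and~\cite{jalota} do so when studying the effect of regressive taxes on the Gini coefficient. Our observation is that refunds can carry out this rescaling, and that doing so gives the theorem directly.

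\section{Preliminaries}\label{sec:model}

This section recalls the model of~\cite{jalota}. Inequalities between vectors are coordinatewise.

\subsection{Elements of Traffic Flow}

Each edge $e\in E$ of a finite directed graph has a differentiable, nondecreasing travel-time function $t_e:\mathbb{R}_{\ge0}\to\mathbb{R}_{\ge0}$. Convexity, assumed in~\cite{jalota}, is not needed. Users form a finite set $\G$ of groups. Group $g$ has demand $d_g>0$, value-of-time $v_g>0$, ex-ante income $q_g^0>0$, and a nonempty set $\PP_g$ consisting of the simple paths from its origin to its destination.

A flow $\f$ assigns amounts $f_{P,g}\ge0$ with $\sum_{P\in\PP_g}f_{P,g}=d_g$ for each $g$. The set $\Omega$ of flows is compact. The edge flows of $\f$ are $x_e^g=\sum_{P\in\PP_g:\,e\in P}f_{P,g}$ and $x_e=\sum_g x_e^g$.

\subsection{CPRR Schemes}

Given edge tolls $\ttau$ and refunds $\rr\in\mathbb{R}^{\G}$, a user in group $g$ who takes path $P$ bears the cost
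\[
\mu_P^g(\f,\ttau,\rr)=\sum_{e\in P}\bigl(v_gt_e(x_e)+\tau_e\bigr)-r_g .
\]

\begin{definition}[Exogenous Equilibrium]
A flow $\f$ is a \emph{$\ttau$-equilibrium} if $f_{P,g}>0$ implies $\mu_P^g(\f,\ttau,\zero)\le\mu_Q^g(\f,\ttau,\zero)$ for all $Q\in\PP_g$.
\end{definition}

At an equilibrium, all paths used by group $g$ have a common cost $\mu^g(\f,\ttau,\rr)$. The group's \emph{ex-post income} is
\begin{equation}\label{eq:expost}
q_g(\f,\ttau,\rr)=q_g^0-\beta\mu^g(\f,\ttau,\rr)=q_g(\f,\ttau,\zero)+\beta r_g,
\end{equation}
where $\beta>0$ is a fixed constant. Let $\tilde\q$ be the ex-post income distribution at an untolled equilibrium without refunds. As in~\cite{jalota}, $\beta$ is small enough that every $\tilde q_g$ is positive.

\begin{definition}[User-Favorable CPRR Scheme]
A \emph{CPRR scheme} is a pair $(\ttau,\rr)$, taken with a $\ttau$-equilibrium $\f$, that balances the budget: $\sum_g d_gr_g=\sum_e\tau_ex_e$. We abbreviate $\q(\f,\ttau,\rr)$ to $\q(\ttau,\rr)$. The scheme is \emph{user-favorable} if no group's cost exceeds its untolled cost, that is, if $\q(\ttau,\rr)\ge\tilde\q$.
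\end{definition}

Our proof applies whichever equilibrium accompanies a competing scheme, so it needs no uniqueness result. For completeness, Appendix~\ref{apdx:equilibrium} checks that the choice of equilibrium affects neither $\tilde\q$ nor the performance of the optimal scheme.

\subsection{System Efficiency and Wealth Inequality Metrics}

\paragraph{Total System Cost:}
The cost of a flow is $C(\f)=\sum_e t_e(x_e)\sum_g v_gx_e^g$, and $C_{\ttau}$ denotes its value at the equilibrium of a scheme $(\ttau,\rr)$. Being continuous, $C$ attains a minimum $C^*$ on $\Omega$.

\paragraph{Wealth Inequality:}
An inequality measure assigns a number $W(\q)\ge0$ to each positive income distribution $\q$. The axioms of~\cite{jalota} are as follows, where $p_g=\delta_gq_g$ with $\delta_g>0$ for all $g$.
\begin{enumerate}
\item Scale independence: $W(\lambda\q)=W(\q)$ for all $\lambda>0$.
\item Regressive taxes: if $\delta_g\le\delta_h$ whenever $q_g\le q_h$, then $W(\p)\ge W(\q)$.
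\item Progressive taxes: if $\delta_g\ge\delta_h$ whenever $q_g\le q_h$, then $W(\p)\le W(\q)$.
\end{enumerate}
Finally, we write $S(\q)=\sum_g d_gq_g$ for the total income.

\section{Optimal CPRR Schemes}\label{sec:opt}

We now state the theorem. Its first alternative contains~\cite[Theorem 1]{jalota}, which assumes all three axioms.

\begin{theorem}[Optimal CPRR Scheme]\label{thm:opt}
Let $W$ be scale independent, and suppose that it satisfies Axiom~3 or is lower semicontinuous. Then there is a user-favorable CPRR scheme $(\ttau^*,\rr^*)$ such that every user-favorable CPRR scheme $(\ttau,\rr)$ satisfies
\[
C_{\ttau^*}\le C_{\ttau}\qquad\text{and}\qquad W(\q(\ttau^*,\rr^*))\le W(\q(\ttau,\rr)).
\]
\end{theorem}

We begin with the two classical facts. The first says that tolls and refunds cancel in the total income.

\begin{lemma}[Total Income; cf.~\cite{guo}]\label{lem:income}
At a $\ttau$-equilibrium $\f$, refunds $\rr$ balance the budget if and only if $\q=\q(\f,\ttau,\rr)$ satisfies $S(\q)=S(\q^0)-\beta C(\f)$.
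\end{lemma}

\begin{proof}
Adding up the users' costs edge by edge gives
\[
\frac{S(\q^0)-S(\q)}{\beta}
=\sum_{e,g}x_e^g\bigl(v_gt_e(x_e)+\tau_e\bigr)-\sum_g d_gr_g
=C(\f)+\Bigl(\sum_e\tau_ex_e-\sum_g d_gr_g\Bigr).\qedhere
\]
\end{proof}

The second is marginal cost pricing.

\begin{lemma}[Optimal Tolls~\cite{yang}]\label{lem:tolls}
Let $\f^*$ minimize $C$, and put $\tau_e^*=t_e'(x_e)\sum_h v_hx_e^h\ge0$, evaluated at $\f^*$. Then $\f^*$ is a $\ttau^*$-equilibrium.
\end{lemma}

\begin{proof}
By the product rule, the derivative of $C$ with respect to $f_{P,g}$ at $\f^*$ is $\sum_{e\in P}(v_gt_e(x_e)+\tau_e^*)=\mu_P^g(\f^*,\ttau^*,\zero)$. If a group used a path costlier than another of its paths, moving a little flow to the cheaper one would therefore decrease $C$, contradicting minimality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
Put $S^*=S(\q^0)-\beta C^*$, and consider the compact set of positive vectors
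\[
K=\{\p\in\mathbb{R}^{\G}:\ \p\ge\tilde\q,\ S(\p)=S^*\}.
\]

\emph{Every $\p\in K$ arises from a user-favorable scheme of cost $C^*$.} Take $\f^*$ and $\ttau^*$ from Lemma~\ref{lem:tolls}, and solve~\eqref{eq:expost} for the refunds that give incomes $\p$. They balance the budget by Lemma~\ref{lem:income}, and the scheme is user-favorable because $\p\ge\tilde\q$.

\smallskip
\emph{The incomes $\q$ of every user-favorable scheme rescale into $K$.} The scheme costs at least $C^*$, so Lemma~\ref{lem:income} gives $\lambda:=S^*/S(\q)\ge1$. Hence $\lambda\q\ge\q\ge\tilde\q$, and so
\begin{equation}\label{eq:rescale}
\lambda\q\in K\qquad\text{and}\qquad W(\lambda\q)=W(\q).
\end{equation}
Applied to the untolled scheme, this also shows that $K$ is nonempty. Consequently, any minimizer of $W$ on $K$ yields the required scheme.

\smallskip
\emph{A minimizer exists.} For lower semicontinuous $W$, this follows from compactness. Under Axiom~3, let $\p$ and $\q$ be positive vectors that rank the groups identically, ties included, and let $1/\q$ be the coordinatewise reciprocal. The factors $q_g^{-2}$ take $\q$ to $1/\q$ and decrease as $q_g$ increases. The factors $p_gq_g$ take $1/\q$ to $\p$ and decrease as $1/q_g$ increases. Thus $W(\p)\le W(1/\q)\le W(\q)$, and by symmetry $W(\p)=W(\q)$. There are finitely many rankings, so $W$ takes finitely many values and has a minimum on $K$.
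\end{proof}

\paragraph{Significance of the Rescaling.}
Equation~\eqref{eq:rescale} takes the place of the description by transfers, the constant income transfer property, and the monotonicity lemma of~\cite{jalota}. It also yields a statement that does not involve $W$. Any user-favorable scheme can be replaced by one with tolls $\ttau^*$ and cost $C^*$ in which every group keeps exactly its share of total income and no group loses income. Thus, for any scale-independent $W$, the inequality levels of user-favorable schemes form exactly the set $W(K)$, and each of them is available at minimum system cost.

\section{Discussion}\label{sec:discussion}

The last step of the proof shows that Axiom~3 is very strong: because it permits taxes that reverse the order of incomes, it forces $W$ to take finitely many values. In particular, it can fail for the discrete Gini coefficient
\[
W(\q)=\frac{\sum_{g,h}d_gd_h|q_g-q_h|}{2S(\q)\sum_g d_g},
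\]
the main example in~\cite{jalota}. For two groups of equal size, the progressive factors $(1,1/8)$ take the incomes $(1,2)$ to $(1,1/4)$ and raise the coefficient from $1/6$ to $3/10$. The Gini coefficient is, however, scale independent and continuous on positive vectors, so the second alternative of Theorem~\ref{thm:opt} covers it.

It is natural to weaken Axiom~3 by imposing it only on \emph{order-preserving} taxes, those for which $q_g\le q_h$ implies $p_g\le p_h$, as is done in the theory of tax progression~\cite{eichhorn}. The rescaling argument is unaffected by this change. The existence of an optimum, however, then requires a further hypothesis, such as the semicontinuity in Theorem~\ref{thm:opt}.

\begin{proposition}[Non-Attainment under the Weakened Axiom]\label{prop:counter}
There are an instance with two edges and three groups, and a measure $W$ satisfying Axioms~1 and~2 and the order-preserving form of Axiom~3, for which no user-favorable CPRR scheme has least inequality among such schemes.
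\end{proposition}

The example is given in Appendix~\ref{apdx:counter}.

\section{Conclusion}\label{sec:conclusion}

The theorem of Jalota et al.\ holds because efficiency determines the total income, while a scale-independent measure of inequality depends only on the shares. Group-specific refunds let the planner raise the total and keep the shares. The argument uses the full freedom of these refunds, and it would be interesting to know how much inequality an efficient scheme must concede when refunds have to be nonnegative or may depend only on a user's origin and destination.

\begin{thebibliography}{9}

\bibitem{pigou}
A.~C. Pigou.
\newblock {\em The Economics of Welfare}.
\newblock Macmillan, 1920.

\bibitem{gemici}
K.~Gemici, E.~Koutsoupias, B.~Monnot, C.~H. Papadimitriou, and G.~Piliouras.
\newblock Wealth inequality and the price of anarchy.
\newblock In {\em STACS}, LIPIcs 126, pages 31:1--31:16, 2019. arXiv:1802.09269.

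\bibitem{jalota}
D.~Jalota, K.~Solovey, K.~Gopalakrishnan, S.~Zoepf, H.~Balakrishnan, and M.~Pavone.
\newblock When efficiency meets equity in congestion pricing and revenue refunding schemes.
\newblock arXiv:2106.10407, 2021. Versions appeared in {\em EAAMO} 2021 and in {\em IEEE Transactions on Control of Network Systems}. Our references are to the arXiv version dated March 2023.

\bibitem{yang}
H.~Yang and H.-J. Huang.
\newblock The multi-class, multi-criteria traffic network equilibrium and systems optimum problem.
\newblock {\em Transportation Research Part B}, 38(1):1--15, 2004.

\bibitem{guo}
X.~Guo and H.~Yang.
\newblock Pareto-improving congestion pricing and revenue refunding with multiple user classes.
\newblock {\em Transportation Research Part B}, 44(8):972--982, 2010.

\bibitem{kaldor}
N.~Kaldor.
\newblock Welfare propositions of economics and interpersonal comparisons of utility.
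\newblock {\em The Economic Journal}, 49(195):549--552, 1939.

\bibitem{kaplow}
L.~Kaplow.
\newblock Optimal control of externalities in the presence of income taxation.
\newblock {\em International Economic Review}, 53(2):487--509, 2012.

\bibitem{eichhorn}
W.~Eichhorn, H.~Funke, and W.~F. Richter.
\newblock Tax progression and inequality of income distribution.
\newblock {\em Journal of Mathematical Economics}, 13(2):127--131, 1984.

\end{thebibliography}

\appendix
\section{Proofs}

\subsection{Independence of the Choice of Equilibrium}\label{apdx:equilibrium}

We use the standard monotonicity argument for traffic equilibria. Let $\f$ and $\hat\f$ be $\ttau$-equilibria. Since each group uses only cheapest paths under $\f$,
\[
\sum_e\bigl(v_gt_e(x_e)+\tau_e\bigr)(\hat x_e^g-x_e^g)\ge0\qquad\text{for all }g\in\G.
\]
Add the same inequality with the two flows exchanged, divide by $v_g$, and sum over $g$ to obtain
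\[
\sum_e\bigl(t_e(x_e)-t_e(\hat x_e)\bigr)(\hat x_e-x_e)\ge0.
\]
No term is positive, so $t_e(x_e)=t_e(\hat x_e)$ on every edge. All path costs therefore agree, and so do the ex-post incomes for any given refunds. In particular, $\tilde\q$ does not depend on the untolled equilibrium chosen.

Now take $\ttau=\ttau^*$ and $\f=\f^*$. If $\hat x_e\ne x_e$, then $t_e$ is constant between these two values, so $t_e'(x_e)=0$ and $\tau_e^*=0$. The two flows thus raise the same revenue, and $\rr^*$ balances the budget at $\hat\f$ as well. Since the incomes agree, Lemma~\ref{lem:income} gives $C(\hat\f)=C^*$. Hence $(\ttau^*,\rr^*)$ is optimal at every one of its equilibria.

\subsection{Proof of Proposition~\ref{prop:counter}}\label{apdx:counter}

For three positive incomes with sorted values $a\le b\le c$, define
\[
W=\begin{cases} b/a & \text{if } c/b<2,\\ b/a+2 & \text{if } c/b\ge2.\end{cases}
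\]
This is a nondecreasing function of the ratios $b/a$ and $c/b$. Rescaling fixes both ratios. A regressive tax preserves the order of incomes and lowers neither ratio, and an order-preserving progressive tax raises neither. So $W$ has the stated properties.

Take two parallel edges with $t_1(x)=2x$ and $t_2(x)=2x+4$, three groups with $d_g=v_g=1$, ex-ante incomes $\q^0=(6,8,12)$, and $\beta=1$. The untolled equilibrium has edge flows $(5/2,1/2)$ and travel time $5$, so $\tilde\q=(1,3,7)$. The system cost is $14+4(x_1-2)^2$, so $C^*=14$ and
\[
K=\{\p\ge(1,3,7):\ p_1+p_2+p_3=12\}.
\]
The first two steps in the proof of Theorem~\ref{thm:opt} use only scale independence, and show that the inequality levels of user-favorable schemes form the set $W(K)$.

Every $\p\in K$ has $p_1<p_2<p_3$. If $p_3\ge2p_2$, then $W(\p)\ge3$. Otherwise $p_2>7/2$, so $p_1<3/2$ and $W(\p)>7/3$. On the other hand, for $0<\varepsilon\le1/2$ the point $(3/2-\varepsilon,\,7/2+\varepsilon,\,7)$ lies in $K$, and its value tends to $7/3$ as $\varepsilon\to0$. The infimum of $W(K)$ is therefore $7/3$ and is not attained. \qed

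\end{document}
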